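\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sink}{\mathtt{sink}}
\newcommand{\ind}{\mathbf{1}}

\title{A Coupling Proof of PAC Learning for\\ LTL and Omega-Regular Objectives in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\omega$-PAC algorithm of Perez, Somenzi, and Trivedi learns near-optimal policies for $\omega$-regular objectives in Markov decision processes, given the $\eps$-recurrence time. We derive both its correctness and its sample complexity from one inequality, proved by coupling a run of the real system with a run of the learned model. The shorter proof also gives better bounds. The definition of the recurrence time asks for a bottom strongly connected component to be visited twice. We prove the guarantees when this means two successive passes, and under a weaker hypothesis as well. We show that they are false if it means only that each state is counted twice.
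\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) and $\omega$-regular languages let a designer tell a reinforcement learning agent how to behave in the long run. Whether such an objective holds can depend on arbitrarily rare transitions. A probably approximately correct (PAC) guarantee therefore needs more information about the Markov decision process (MDP) than its size \citep{alur,yang}.

\citet{pst}, henceforth PST, supply this information through the \emph{$\eps$-recurrence time} $T$. This is the time by which, under any positional policy, some bottom strongly connected component (BSCC) has had all its states visited twice with probability at least $1-\eps$. For $N$ states and $K$ actions, they set
\begin{equation}\label{eq:pst}
k=\left\lceil \frac{N^2T^2}{2\eps^2}\ln\frac{2NK}{\delta}\right\rceil,
\qquad
C=T\left\lceil\max\left(\frac{kNK}{\eps},\ \frac{kNK+\ln(1/\delta)}{2\eps^2}\right)\right\rceil .
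\end{equation}
Their main result concerns the algorithm $\omega$-PAC with sampling threshold $k$, and has two parts. The returned policy is $6\eps$-optimal with probability at least $1-\delta$. With probability at least $1-2\delta$, the current policy fails to be $9\eps$-optimal at no more than $C$ steps.

The word ``twice'' needs care. PST use it to conclude that the transitions of the trajectory strongly connect the BSCC. That conclusion is valid for two successive passes through the BSCC, which is what the proof of their Lemma~1 constructs. It is not valid for two visits to each state in arbitrary order, which is what the proof of their Lemma~4 counts.

\begin{example}[Counting visits]\label{ex:count}
Let the objective be to visit the initial state $x$ infinitely often. At each step $x$ moves to $y$ with probability $\eps/2$, and $y$ moves to $x$ with a tiny probability $\eta$. Otherwise the state is unchanged. A typical run begins $xx\cdots xyy$, so both states are counted twice in a time that is bounded independently of $\eta$. Yet the probability of satisfaction is $1$ if $\eta>0$ and $0$ if $\eta=0$.
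\end{example}

We therefore take the strong connectivity itself as our hypothesis (Definition~\ref{def:rec}).

\paragraph{Contributions.}
We give a short proof of both guarantees. The original analysis completes the learned model to a third MDP, unrolls Markov chains with visit counters, proves a perturbation bound for reachability by induction, and transfers the recurrence time to the approximate and optimistic models. It then proves a separate explore-or-exploit lemma. One coupling (Lemma~\ref{lem:couple}) replaces all of these steps, and it needs the recurrence time of the real MDP only. The proof improves $6\eps$ to $4\eps$, $9\eps$ to $6\eps$, and the sample complexity from $\tilde O(N^3KT^3/\eps^4)$ to $\tilde O(N^2KT^3/\eps^3)$. The appendix, which the proof does not use, refutes the published guarantees under the counting reading and proves a weaker version that survives there.

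\paragraph{Related work.}
The analysis of PST is the only earlier one of $\omega$-PAC that we know. Other PAC results for temporal objectives assume the transition graph \citep{fu}, the least positive transition probability \citep{ashok}, or the expected conditional distance \citep{svoboda}. Without such information one can still learn in the limit \citep{le,pala}.

Our tools are standard. The algorithm descends from R-MAX \citep{rmax}. Lemma~\ref{lem:couple} is an $\omega$-regular counterpart of the simulation and explore-or-exploit lemmas of \citet{kearns}. Charging errors to visits to unknown pairs follows \citet{kakade} and \citet{strehl}, and Lemma~\ref{lem:sample} is the union bound over subsets of \citet{weissman}. \citet{lobel} prove a simulation lemma for rewards by tracking the overlap of distributions, and \citet{chen} use a stepwise coupling to analyze a planner for parity objectives. Reading a BSCC off the graph of a finite trajectory appears in \citet{daca} and in PST. Our counterexample uses the rare-transition idea of \citet{alur} and \citet{yang}.

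\section{Preliminaries}

Let $\M=(S,A,P,s_0,F)$ be a finite MDP with $N=|S|$ states, $K=|A|$ actions, transition probabilities $P(s,a,s')$, and initial state $s_0$. A run \emph{wins} if the set of states it visits infinitely often belongs to $F\subseteq 2^S$. We write $p_\pi$ for the probability of winning under a policy $\pi$, and put $p^*=\sup_\pi p_\pi$. A policy is \emph{$\alpha$-optimal} if $p_\pi\ge p^*-\alpha$.

A \emph{positional} policy $\pi:S\to A$ turns $\M$ into a Markov chain. A \emph{BSCC} of a chain is a nonempty set of states that is strongly connected by transitions of positive probability, and that no such transition leaves. Like PST, we assume that some positional policy attains $p^*$, as is the case for B\"uchi, parity, and Rabin conditions.\footnote{For Muller conditions, PST substitute deterministic policies of bounded memory for positional ones. The same substitution works here, with the memory included in the state of the induced chains in Definition~\ref{def:rec} and Lemma~\ref{lem:couple}.} LTL and $\omega$-regular objectives are brought to this form by a product with a suitable automaton.

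We use three textbook facts.
\begin{enumerate}
\item[(F1)] Almost every run of a finite Markov chain enters a BSCC and visits each of its states infinitely often \citep[Chapter~10]{baier}.
\item[(F2)] For distributions $\mu,\nu$ on $S$, let $d(\mu,\nu)=\max_{R\subseteq S}(\mu(R)-\nu(R))$. There are random variables with laws $\mu$ and $\nu$ that differ with probability $d(\mu,\nu)$ \citep[Proposition~4.7]{levin}.
\item[(F3)] The average of $k$ independent $\{0,1\}$-valued variables exceeds its expectation by more than $z>0$ with probability at most $e^{-2kz^2}$ \citep{hoeffding}.
\end{enumerate}

\section{Main Results}

We first state the hypothesis on $T$.

\begin{definition}\label{def:rec}
A finite trajectory \emph{traces} a BSCC $B$ if, for all $s,s'\in B$, some nonempty path from $s$ to $s'$ uses only transitions that the trajectory takes. An integer $T\ge1$ is an \emph{$\eps$-recurrence bound} for $\M$ if, under every positional policy, the first $T$ transitions from $s_0$ trace a BSCC of the induced chain with probability at least $1-\eps$.
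\end{definition}

A trajectory that makes two successive passes through $B$ traces $B$: the second pass revisits the state at which the first began, which closes a walk through all of $B$. So the $\eps$-recurrence time in the sense of two passes is an $\eps$-recurrence bound, as is any larger integer.

For the rest of this section, fix $\eps>0$, $0<\delta<1$, an $\eps$-recurrence bound $T$, and an integer
\begin{equation}\label{eq:k}
k\ \ge\ \frac{T^2}{2\eps^2}\,\ln\frac{2^N NK}{\delta}.
\end{equation}

\subsection{The $\omega$-PAC Algorithm}

We recall the algorithm from the detailed listing in PST. It records the first $k$ successors observed for each state-action pair, and calls the pair \emph{known} once it has all $k$. It repeats the following steps.
\begin{enumerate}
\item Build the model $\Mhat$ on $S\cup\{\sink\}$. A known pair $(s,a)$ moves according to its empirical distribution $\widehat P(s,a,\cdot)$. An unknown pair moves to the absorbing state $\sink$. Runs that reach $\sink$ win, and the others are judged by $F$.
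\item Choose a positional policy $\pi$ that maximizes the winning probability $\widehat p_\pi$ in $\Mhat$.
\item If the stopping test succeeds, return $\pi$.
\item Otherwise run an \emph{episode}: follow $\pi$ in $\M$ for $T$ transitions from $s_0$, recording samples.
\end{enumerate}
Let $\pi_i$ be the policy in force after $i$ transitions have been sampled. Once the algorithm has stopped, this is the returned policy.

Given the current model and a positional policy $\pi$, let $u_\pi$ and $\widehat u_\pi$ be the probabilities, in $\M$ and $\Mhat$ respectively, that $\pi$ plays an unknown pair in its first $T$ transitions. PST describe the stopping test in two ways. The \emph{basic} test, given in words, is $\widehat u_\pi=0$. The \emph{strict} test, given in symbols, requires every action to be known at every state of $S$ that $\pi$ can reach within $T$ steps in $\Mhat$. It implies the basic test, and our results cover both.

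Call $\Mhat$ \emph{accurate} if, for every known pair $(s,a)$, the support of $\widehat P(s,a,\cdot)$ lies in that of $P(s,a,\cdot)$ and $d(\widehat P(s,a,\cdot),P(s,a,\cdot))\le\eps/T$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, every model that the algorithm builds is accurate.
\end{lemma}

\begin{proof}
For each pair $(s,a)$, draw $k$ independent successors in advance and reveal them on the first $k$ plays of that pair. This does not change the law of the execution. The draws lie in the support of $P(s,a,\cdot)$. By (F3), the fraction that falls in a given set $R\subseteq S$ exceeds its expectation by more than $\eps/T$ with probability at most $e^{-2k\eps^2/T^2}$. Summing over the $NK$ pairs and $2^N$ sets gives at most $\delta$, by \eqref{eq:k}.
\end{proof}

The next lemma is the core of the proof. The model may miss transitions, so its BSCCs can differ from those of $\M$. However, a BSCC of $\M$ that is traced by a trajectory common to both systems is a BSCC of both.

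\begin{lemma}\label{lem:couple}
If $\Mhat$ is accurate, then every positional policy $\pi$ satisfies
\[
-2\eps\ \le\ \widehat p_\pi-p_\pi\ \le\ 2\eps+\min(u_\pi,\widehat u_\pi).
\]
\end{lemma}

\begin{proof}
Generate runs $X$ of $\M$ and $Y$ of $\Mhat$ under $\pi$ together, starting from $s_0$. When they are at the same state $s$ and $(s,\pi(s))$ is known, use (F2) to draw successors that differ with probability at most $\eps/T$. Otherwise draw the successors independently. Consider three events:
\begin{itemize}
\item[$D$:] for some $t<T$, $X_t=Y_t$ and $(X_t,\pi(X_t))$ is known, but $X_{t+1}\ne Y_{t+1}$;
\item[$E$:] $X_0,\dots,X_T$ traces no BSCC of $\M$ under $\pi$;
\item[$U$:] for some $t<T$, the pair $(X_t,\pi(X_t))$ is unknown.
\end{itemize}
We have $\Pr(D)\le\eps$ by a union bound, and $\Pr(E)\le\eps$ by the choice of $T$.

On $U\setminus D$, the runs agree up to the first unknown pair, so $Y$ enters $\sink$ by time $T$ and wins. In particular, $\Pr(U\setminus D)\le\min(u_\pi,\widehat u_\pi)$.

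Outside $D\cup E\cup U$, the runs agree through time $T$, and their common trajectory traces a BSCC $B$ of $\M$ under $\pi$. It plays $(s,\pi(s))$ for every $s\in B$, so these pairs are known. By the inclusion of supports, they cannot leave $B$ in $\Mhat$. The transitions taken by $Y$ strongly connect $B$ in $\Mhat$. Hence $B$ is a BSCC of both chains. By (F1), almost surely both runs visit exactly the states of $B$ infinitely often, so both win or both lose.

Together, these cases show that almost surely
\[
-\ind_{D\cup E}\ \le\ \ind_{Y\text{ wins}}-\ind_{X\text{ wins}}\ \le\ \ind_{D\cup E}+\ind_{U\setminus D}.
\]
Taking expectations proves the lemma.
\end{proof}

Let $\sigma$ be an optimal positional policy of $\M$, and let $\pi$ be the policy that the algorithm chooses in an accurate model. Applying the lemma to $\sigma$ and then to $\pi$ gives
\begin{equation}\label{eq:main}
p^*=p_\sigma\ \le\ \widehat p_\sigma+2\eps\ \le\ \widehat p_\pi+2\eps\ \le\ p_\pi+4\eps+\min(u_\pi,\widehat u_\pi).
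\end{equation}
Both theorems follow from this inequality.

\begin{theorem}[Correctness]\label{thm:correct}
Let $T$ be an $\eps$-recurrence bound and let $k$ satisfy \eqref{eq:k}. With probability at least $1-\delta$, any policy returned by $\omega$-PAC is $4\eps$-optimal. With the basic test, the algorithm stops almost surely.\footnote{The strict test need never succeed. Take one winning state with two self-loop actions, and always break ties in favor of the first action. Theorem~\ref{thm:complexity} holds whether or not the algorithm stops.}
\end{theorem}

\begin{proof}
A returned policy has $\widehat u_\pi=0$, so the first claim follows from Lemma~\ref{lem:sample} and \eqref{eq:main}. If $\widehat u_\pi>0$, then under $\pi$ a path of fewer than $T$ previously observed transitions leads to an unknown pair. The episode thus records a sample with probability at least $p_{\min}^T$, where $p_{\min}$ is the least positive transition probability of $\M$. Only $kNK$ samples can be recorded, so almost surely there are finitely many such episodes.
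\end{proof}

\begin{theorem}[Sample Complexity]\label{thm:complexity}
Let $T$ be an $\eps$-recurrence bound, let $k$ satisfy \eqref{eq:k}, and put $m=\lceil (kNK+\ln(1/\delta))/\eps\rceil$. With probability at least $1-2\delta$, there are at most $Tm$ indices $i$ for which $\pi_i$ is not $6\eps$-optimal.
\end{theorem}

\begin{proof}
Call an episode \emph{exploratory} if $u_\pi\ge2\eps$ at its start. When all models are accurate, \eqref{eq:main} shows that a policy that is not $6\eps$-optimal is never returned and is used only in exploratory episodes. By Lemma~\ref{lem:sample}, it suffices to show that more than $m$ exploratory episodes occur with probability at most $\delta$.

Let $n_j$ be the number of exploratory episodes among the first $j$ episodes, and let $r_j$ be the number of samples recorded in the first $j$ episodes. Both stay constant after the algorithm stops. Put $Z_j=e^{\eps n_j}2^{-r_j}$. Given the past, an exploratory episode records a sample with probability $u_\pi\ge2\eps$. It therefore multiplies $Z_j$ by a factor whose conditional expectation is at most
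\[
e^{\eps}(1-u_\pi/2)\le e^\eps(1-\eps)\le1.
\]
Other episodes cannot increase $Z_j$, so $\mathbb E[Z_j]\le Z_0=1$. Since $r_j\le kNK$, Markov's inequality gives
\[
\Pr(n_j>m)\le 2^{kNK}e^{-\eps m}\le\delta .
\]
The events $\{n_j>m\}$ increase with $j$, so their union also has probability at most $\delta$.
\end{proof}

These theorems give the guarantees of PST with their exact parameters. The threshold in \eqref{eq:pst} satisfies \eqref{eq:k}, because $(2NK/\delta)^{N^2}\ge 2^NNK/\delta$. If $\eps\le1/2$, then $1/\eps\le1/(2\eps^2)$ and so $Tm\le C$. If $\eps>1/2$, every policy is $6\eps$-optimal. Choosing instead the least $k$ allowed by \eqref{eq:k} gives $Tm=\tilde O(N^2KT^3/\eps^3)$.

\section{Conclusion}

The guarantees of $\omega$-PAC follow from comparing one run of the real MDP with one run of the learned model. Except with probability $2\eps$, the two runs either reach an unknown pair together or trace a BSCC together. The first outcome gives the learner a new sample, and the second gives both runs the same verdict. The comparison also identifies what the recurrence time must measure, namely the time for the observed transitions to strongly connect a BSCC.

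\appendix

\section{Counting Visits}

Define the \emph{$\eps$-counting time} as the least $T$ such that, under every positional policy, with probability at least $1-\eps$ each state of some BSCC occurs at least twice among $X_0,\dots,X_T$. Both guarantees of PST fail for this parameter.

\begin{proposition}\label{prop:false}
Let $0<\eps<1/9$ and $\delta=1/10$, and fix either stopping test and any rule for breaking ties. There is a two-state, two-action B\"uchi MDP with $p^*=1$ and the following property. When $T$ is its $\eps$-counting time and $k$ is given by \eqref{eq:pst}, $\omega$-PAC returns a policy with $p_\pi=0$ with probability greater than $2\delta$.
\end{proposition}

\begin{proof}
Take the states and objective of Example~\ref{ex:count}, with actions $a$ and $b$. At $x$, both actions move to $y$ with probability $\eps/2$ and otherwise stay. In $\M_a(\eta)$, action $a$ moves from $y$ to $x$ with probability $\eta$ and otherwise stays, while $b$ always stays at $y$. Exchanging the actions gives $\M_b(\eta)$. At $\eta=0$ the two coincide in an MDP $\M_0$. For $\eta>0$, a positional policy has value $1$ if it picks the returning action at $y$, and value $0$ otherwise.

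Let $0<\eta\le\eps/4$ and $n=\lceil(2/\eps)\ln(4/\eps)\rceil$. With probability at least $1-\eps/2-\eps/4-\eps/4$, a run begins $xx$, first reaches $y$ by time $n$, and stays there on the next step. The counting time, which is the same for both MDPs, therefore lies between $2$ and $n+1$. Let $\eta\to0$ along a sequence on which it has a constant value $T$. Then $k$ is constant too, and $k\ge1/\eps^2$.

Run the algorithm on $\M_0$ with this $T$ and $k$, drawing samples in advance as in Lemma~\ref{lem:sample}. With probability at least $1-2(1-\eps/2)^k\ge1/2$, the draws for $(x,a)$ and for $(x,b)$ both include $y$. On this event, a positional policy has model value $1$ if it selects an unknown pair, and model value $0$ otherwise. An episode whose policy selects an unknown pair records a sample with probability at least $\eps/2$. So on this event the algorithm almost surely stops, at the latest when all four pairs are known.

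Hence for one of the actions, say $b$, the algorithm returns a policy with $\pi(y)=b$ with probability at least $1/4$. For some finite $h$, it does so within $h$ transitions with probability greater than $1/5=2\delta$. Executions on $\M_0$ and $\M_a(\eta)$ can be coupled to agree for $h$ transitions, except with probability at most $h\eta$. For small $\eta$ in our sequence, the same strict inequality therefore holds in $\M_a(\eta)$, where such a policy has value $0$.
\end{proof}

A version of the guarantees with a larger error remains true.

\begin{proposition}
If $T$ is the $\eps$-counting time, where $0<\eps<1$, then Theorems~\ref{thm:correct} and~\ref{thm:complexity} hold with $(2T+4)\eps$ and $(2T+6)\eps$ in place of $4\eps$ and $6\eps$.
\end{proposition}

\begin{proof}
We adjust the events in the proof of Lemma~\ref{lem:couple}. Let $B$ be the BSCC that $X$ enters, let $s$ be its state of entry, and let $\ell_1,\ell_2,\dots$ be the times between successive visits to $s$. Let $G$ be the event that every state of $B$ occurs twice by time $T$. On $G$ we have $\ell_1\le T$. The $\ell_j$ have a common law by the strong Markov property, so $\Pr(\ell_j>T)\le\Pr(G^c)\le\eps$.

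Redefine $E=G^c\cup\bigcup_{j=2}^T\{\ell_j>T\}$, so that $\Pr(E)\le T\eps$. Outside $E$, the run $X$ covers $B$ by time $T$ and is back at $s$ at some time in $[T,2T]$. Thus $X_0,\dots,X_{2T}$ traces $B$. Extend $D$ to all $t<2T$, so that $\Pr(D)\le2\eps$, and leave $U$ unchanged.

The argument on $U\setminus D$ is as before. Outside $D\cup E\cup U$, every state of $B$ occurs before time $T$, so $X$ never plays an unknown pair. The runs then agree through time $2T$ and trace $B$ together. Lemma~\ref{lem:couple} follows with $(T+2)\eps$ in place of $2\eps$, and the remaining arguments are unchanged.
\end{proof}

The MDPs of Proposition~\ref{prop:false} have error $1$ and $T\eps=O(\log(1/\eps))$, so on them this bound is tight up to a logarithmic factor.

\end{document}
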